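# Non-Smooth Coupled Compositional Optimization without Monotonicity: A Sharp Accuracy Threshold for the Inner Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for finite-sum coupled compositional optimization (FCCO) and its tri-level version (TCCO) replace the inner function values by estimates. We determine how accurate these estimates must be when the outer functions are not monotone. The goal is a $(\delta,\epsilon)$-Goldstein stationary point, found with a number of queries independent of all dimensions. The layers are Lipschitz, and the innermost Jacobians have bounded mean-square Frobenius norm.

There are three regimes for the worst-case estimation error $\eta$. If $\eta\le c\delta\epsilon^3$, polynomially many queries suffice at every fixed depth. If $\eta=\delta\epsilon^a$ with fixed $1<a<3$ and $\epsilon\to0$, the problem is solvable but needs exponentially many queries in a power of $1/\epsilon$. If $\eta\ge6\delta\epsilon$, it is unsolvable. The exponential bound holds for every randomized algorithm with local oracle access. Its high-dimensional instance has one block, a convex outer function and convex inner functions, so loss of monotonicity alone creates the middle regime.

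For unbiased sampling with bounded variance, we also obtain $\tilde O(\delta^{-5/2}\epsilon^{-11})$ oracle calls at every fixed depth, independently of the number of blocks.

## 1 Introduction

We consider the FCCO problem

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_i f_i\big(\mathbb E_\xi[g_i(w;\xi)]\big),\tag{1}$$

the TCCO problem

$$\min_{w\in\mathbb R^d}F(w)=\frac1{n_1}\sum_i f_i\Big(\frac1{n_2}\sum_j g_i\big(\mathbb E_\xi[h_{i,j}(w;\xi)]\big)\Big),\tag{2}$$

and their analogues of greater depth.

Hu, Zhu and Yang [1] gave $O(\epsilon^{-6})$ methods for both problems when the layers are weakly convex and $f_i$ is non-decreasing. Their method SONX maintains estimates $u_i$ of the inner values and steps along $-\partial g_i(w;\xi)\partial f_i(u_i)$. Monotonicity lets them turn an estimation error of order $\epsilon^2$ into $\epsilon$-stationarity.

Without monotonicity, this estimator can fail under arbitrarily small errors. For $\tau>0$, take the convex functions

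$$f(u)=\max\{u_1+\tau,|u_2|\}-u_3+u_4,\qquad g(w)=\big(w,\ 0,\ (-w-\tau)_+,\ (-w-1)_+\big).$$

Then $F(w)=\max\{w,-1\}+\tau$ has slope one at the origin. An error above $\tau$ in the second coordinate makes the estimator vanish there.

This leads to our question: *without monotonicity, how accurate must the inner estimates be for any algorithm to converge efficiently?*

**Contributions.** Under Assumption 3.1 we prove the following.

- Error $c\delta\epsilon^3$ suffices at every fixed depth, with no convexity, smoothness or monotonicity. The algorithm uses $O(\delta^{-1}\epsilon^{-3})$ backward passes and $O(\delta^{-1}\epsilon^{-5})$ other queries (Theorem 4.2).
- The exponent 3 is sharp. For $\kappa$ between a large constant and $\epsilon^{-2}$, error $\kappa\delta\epsilon^3$ forces $\exp(\kappa^{c})$ local queries in high dimension, even with convex layers (Theorem 4.5). Solvability ends at error $\Theta(\delta\epsilon)$ (Theorem 4.3).
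- With unbiased, bounded-variance samples, every fixed depth has polynomial complexity, with exponents independent of depth and no dependence on dimensions or block counts (Theorem 4.4). The $O(\epsilon^{-6})$ guarantee of [1] cannot survive the removal of monotonicity: $\tilde\Omega(\epsilon^{-8})$ calls are needed at $\delta=\epsilon$ (Corollary 4.6).

**Table 1.** Dimension-free query complexity for $\delta=\epsilon\to0$ and inner error $\eta=\epsilon^b$. The positive results in the first row follow from [1], with the weak-convexity modulus of $F$ held constant.

| Layers | $b>4$ | $2<b<4$ | $b<2$ |
|---|---|---|---|
| Weakly convex, $f_i$ non-decreasing | polynomial | polynomial | unsolvable |
| Convex, no monotonicity | polynomial | $\exp(\epsilon^{-\Theta(1)})$ | unsolvable |
| Lipschitz, any fixed depth | polynomial | $\exp(\epsilon^{-\Theta(1)})$ | unsolvable |

## 2 Related work

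**Non-smooth compositional optimization.** Chen et al. [2] improve the rate of [1] to $\tilde O(\epsilon^{-5})$ for smoothed or relaxed notions of stationarity. They retain monotonicity when the inner functions are non-smooth. Yao, Lin and Yang [3] allow a Lipschitz outer function, with a smooth inner map and a relaxed criterion. Ruszczyński [4] proves asymptotic convergence for multi-level problems. Liu, Luo and Low [5] obtain Goldstein stationarity for two-level Lipschitz problems by gradient-free methods whose complexity grows with $d$.

**Goldstein stationarity.** Zhang et al. [6] introduced dimension-free guarantees based on random points of a segment. Cutkosky, Mehta and Orabona [7] obtained $O(\delta^{-1}\epsilon^{-3})$ through online learning, given unbiased gradients. We use both ideas. We also use the two-point estimator of [8]. Taking finite differences in the span of surrogate gradients is the idea of guided evolutionary strategies [9].

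**Lower bounds.** Hiding a slope in a thin slab comes from work on erroneous function values [10, 11]. Hiding a chain by a random rotation is standard [12], as is the calculus of differences of convex functions [13]. Our construction adds a binary tree in which each attempt to smooth out the error exposes a new subspace that also needs smoothing.

**Nested estimation.** Theorem 4.4 combines our algorithm with difference estimators [14], nested multilevel Monte Carlo [15, 16], and stable medians [17]. The use of private medians to protect a data structure against adaptive queries follows [18].

## 3 Preliminaries

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Jacobians have $d$ rows. We write $\mathbb B(R)$ for the ball of radius $R$ about the origin and $\Pi_R$ for projection onto it. Throughout, $\delta,\epsilon\in(0,1/3]$.

With $\partial F$ the Clarke subdifferential, define

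$$\Gamma_\delta(w)=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|y-w\|\le\delta}\partial F(y)\Big).$$

A point is *$(\delta,\epsilon)$-stationary* if $\Gamma_\delta(w)\le\epsilon$. The nearly $\epsilon$-stationary points of [1] are $(O(\epsilon),\epsilon)$-stationary.

A *coupled composition of depth $K\ge2$* is an index tree of depth $K$, with a distribution on the children of each internal node. Each leaf $c$ carries a function $\phi_c=h_c$. For internal nodes,

$$\Phi_a(w)=\mathbb E_{c\sim a}[\phi_c(w)],\qquad \phi_a=f_a\circ\Phi_a\quad(a\ne\text{root}),\qquad F=\Phi_{\rm root}.$$

Nodes at depth $K-1$ are *blocks*. Problems (1) and (2) have $K=2$ and $K=3$. We treat $K$ as a constant.

**Assumption 3.1.**

- Each $f_a$ is 1-Lipschitz, and each $h_c$ is Lipschitz.
- For each block $a$, we have $\mathbb E_{c\sim a}\|h_c(w)-h_c(w')\|^2\le\|w-w'\|^2$ for all $w,w'$, and $\mathbb E_{c\sim a}\|\nabla h_c(w)\|_F^2\le1$ for almost every $w$.
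- $F(0)-\inf F\le1$.

Thus $F$ is 1-Lipschitz. Other constants are handled by rescaling. When the leaves have boundedly many outputs, a uniform Lipschitz bound implies a Frobenius bound.

We use two oracle models.

- **The $\eta$-accurate oracle** applies to finitely many blocks. A table query at $w$ returns vectors $u_a$ with $\|u_a-\Phi_a(w)\|\le\eta$ for all blocks $a$. A Jacobian query returns $\nabla h_c(w)$. An outer query returns the value and a subgradient of each outer function at a chosen input.
- **The sampling oracle** charges one call to draw a child, or to evaluate and differentiate one $h_c$ or $f_a$. Drawn indices may be reused.

Both are *local*: at a kink, the reported derivative is determined by the function in an arbitrarily small neighborhood.

For comparison, the proof of [1, Theorem 4.6] shows that $T$ steps of size $s$ with $\eta$-accurate estimates, $\eta\le1$, give mean squared Moreau gradient $O(1/(sT)+s+\eta)$. Under the assumptions of [1], error $c\epsilon^2$ and $O(\epsilon^{-4})$ queries therefore suffice.

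## 4 Algorithms and Convergence

### 4.1 Lipschitz FCCO and TCCO

Inexact inner values can corrupt an outer derivative completely. Two things remain reliable: the value of $F$, and the span of the innermost Jacobians. Algorithm 1 uses backward passes to grow a small subspace, and estimates the gradient inside it by finite differences. Set

$$M=\lceil(26/\epsilon)^2\rceil,\quad D=\frac\delta2,\quad r=\frac D{\sqrt M},\quad T=\Big\lceil\frac4{\delta\epsilon}\Big\rceil,\quad \eta_0=\frac r{2M}=\Theta(\delta\epsilon^3).$$

**Algorithm 1.** Start at $w_0=0$. In epoch $k=0,\dots,T-1$, put $w=w_k$, $p_1=0$ and $Q_1=0\in\mathbb R^{d\times M}$. For $t=1,\dots,M$:

1. Draw $s_t$ uniformly from $[0,1]$ and $b_t$ uniformly from the unit ball of $\mathbb R^d$. Set $m_t=w+s_tp_t+rb_t$.
2. Draw $u_1,\dots,u_M$ uniformly from the unit sphere of $\mathbb R^M$. Obtain estimates $\Delta_j$ of $F(m_t+rQ_tu_j)-F(m_t-rQ_tu_j)$.
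3. Set $G_t=\frac1{2r}\sum_j\Delta_jQ_tu_j$ and $p_{t+1}=\Pi_D(p_t-rG_t)$.
4. Draw $x_t$ uniformly from the unit ball of $\mathbb R^M$, a random leaf $c$, and a standard Gaussian vector $\zeta_t$. Set $y_t=m_t+rQ_tx_t$ and $z_t=\nabla h_c(y_t)\zeta_t$.
5. Let $q_t$ be $(I-Q_tQ_t^\top)z_t$ normalized, or zero if that vector vanishes. Put $q_t$ in column $t$ to obtain $Q_{t+1}$.

Set $w_{k+1}=w+p_\tau$ for a uniform $\tau\in\{1,\dots,M\}$. After all epochs, return a uniform element of $\{w_0,\dots,w_{T-1}\}$.

All queries in an epoch lie within $D+2r<\delta$ of $w$. Write $P_t=Q_tQ_t^\top$.

### 4.2 Convergence Analysis

The subspace need not contain the current gradient. It only has to capture, on average, the gradient's correlation with one fixed Goldstein descent direction. Let $\mathbb E_t$ condition on the history before round $t$.

**Lemma 4.1.** *Suppose an epoch uses vectors $G_t=G_t^0+e_t\in\operatorname{range}Q_t$, determined by the end of round $t$, with*

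$$\mathbb E_tG_t^0=\mathbb E_t[P_t\nabla F(y_t)],\qquad \mathbb E\|e_t\|\le2/\sqrt M,\qquad \mathbb E\|G_t\|^2\le5.$$

*Then, under Assumption 3.1,*

$$\mathbb E\big[F(w_{k+1})-F(w_k)+D\,\Gamma_\delta(w_k)\big]\le13D/\sqrt M\le D\epsilon/2.$$

**Theorem 4.2.** *Under Assumption 3.1, if each $\Delta_j$ has mean squared error at most $4\eta_0^2$, the output of Algorithm 1 satisfies $\mathbb E\Gamma_\delta\le\epsilon$. In particular, an $\eta_0$-accurate oracle suffices, with $O(\delta^{-1}\epsilon^{-3})$ Jacobian queries and $O(\delta^{-1}\epsilon^{-5})$ other queries.*

With larger errors, one can guess the projected gradients and check the resulting descent.

**Theorem 4.3.** *Under Assumption 3.1, if $\eta\le\delta\epsilon/64$, a $(\delta,\epsilon)$-stationary point can be found with probability $2/3$ using*

$$\delta^{-1}\log(1/\delta)\exp\big(O(\epsilon^{-4}\log(1/\epsilon))\big)$$

*queries. If $\eta\ge6\delta\epsilon$, no algorithm guarantees success probability above $1/2$, even for a convex non-decreasing outer function and affine inner functions.*

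**Theorem 4.4.** *Suppose Assumption 3.1 holds and $\mathbb E_{c\sim a}\|\phi_c(w)-\Phi_a(w)\|^2\le1$ for all internal nodes $a$ and all $w$. The index sets may be infinite. Algorithm 1 can be implemented with $\tilde O(\delta^{-5/2}\epsilon^{-11})$ sampling-oracle calls so that $\mathbb E\Gamma_\delta\le\epsilon$. The depth affects only the constant and the power of $\log(1/\delta\epsilon)$.*

### 4.3 Lower Bounds

**Theorem 4.5.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\eta=\kappa\delta\epsilon^3$, where $\kappa_0\le\kappa\le\epsilon^{-2}$. In sufficiently large dimensions, there is a random instance $F=f\circ g$ with an $\eta$-accurate oracle such that:*

- *Assumption 3.1 holds, and $f$ and every coordinate of $g$ are convex.*
- *The oracle's only error is a fixed vector added to $g$.*
- *Every randomized algorithm making at most $\exp(\kappa^c)$ queries outputs a $(\delta,\epsilon)$-stationary point with probability at most $1/10$.*

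**Corollary 4.6.** *Let $\delta=\epsilon\to0$. Under the assumptions of Theorem 4.4, every dimension-free algorithm with success probability $2/3$ needs $\tilde\Omega(\epsilon^{-8})$ sampling-oracle calls. This holds with one block, convex layers and 1-Lipschitz sample functions.*

**Remark.** The three powers of $\epsilon$ have the same origin in both bounds. Smoothing beyond radius $\delta\epsilon$ can cost more than one descent step gains. Smoothing must cover about $\epsilon^{-2}$ directions, so it moves only $\delta\epsilon^2$ along the useful one. The slope in that direction is $\epsilon$.

## 5 Applications

For scores $h_w$ and a surrogate loss $\ell$, the two-way partial AUC objective in [1] averages

$$s'+\frac{(\psi_i-s')_+}{\alpha},\qquad \psi_i=\frac1{n_-}\sum_j\Big[s_i+\frac{(\ell(h_w(X_j)-h_w(X_i))-s_i)_+}{\beta}\Big],$$

over the positive examples $i$. The loss increases in one score and decreases in the other. Hence even convex non-smooth scores need not give a weakly convex objective.

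Suppose the scores are bounded and uniformly Lipschitz in $w$. This holds for ReLU networks with bounded inputs whose weights are projected onto a ball. Let $\ell$ be Lipschitz, and clip the thresholds to the range of the losses. After rescaling, the objective satisfies the assumptions of Theorem 4.4 with $K=2$ and inner map $(\psi_i,s')$.

For multi-instance learning with mean pooling, take $K=3$. A leaf outputs the score difference of two sampled instances, together with $s_i$ and $s'$. In both cases, the number of examples and the bag sizes do not enter the bound.

## 6 Conclusions

At $\delta=\epsilon$, monotonicity improves the inner accuracy needed for polynomial dimension-free optimization from $\epsilon^4$ to $\epsilon^2$. Once monotonicity is lost, non-convexity and additional levels do not change this exponent.

Two questions remain open. Our hard instance has inner dimension polynomial in $1/\epsilon$, and we do not determine the threshold for fixed inner dimension. The sampling bounds in Theorem 4.4 and Corollary 4.6 also do not match.

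## A Proofs of Theorem 4.2 and Theorem 4.3

### A.1 Proof of Lemma 4.1

Induction on depth gives $|F(y)-F(y')|\le\mathbb E_c\|h_c(y)-h_c(y')\|$, where $c$ is a random leaf. Fix a direction $v$. On almost every line parallel to $v$, Fubini's theorem gives

$$|F(y+sv)-F(y)|\le\int_0^s\mathbb E_c\|\nabla h_c(y+\tau v)^\top v\|\,d\tau .$$

Apply Lebesgue differentiation for a countable dense set of directions, then use continuity in $v$. For almost every $y$,

$$|\langle\nabla F(y),v\rangle|\le\mathbb E_c\|\nabla h_c(y)^\top v\|\qquad\text{for all }v.\tag{3}$$

The perturbation $b_t$ gives $y_t$ a density, so (3) applies at $y_t$.

Now let $v$ be the normalized minimum-norm element of the Goldstein subdifferential at $w$, with $v=0$ if that element is zero. Then $\langle\nabla F(y_t),v\rangle\ge\Gamma_\delta(w)$. By (3) and the formula for the mean absolute value of a Gaussian,

$$\mathbb E|\langle\nabla F(y_t),(I-P_t)v\rangle|\le\sqrt{\tfrac\pi2}\,\mathbb E|\langle z_t,(I-P_t)v\rangle|\le\sqrt{\tfrac\pi2}\,\mathbb E\big[\|z_t\|\,|\langle q_t,v\rangle|\big].$$

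We have $\sum_t\langle q_t,v\rangle^2\le1$ and $\mathbb E\|z_t\|^2\le1$. Cauchy–Schwarz therefore gives

$$\frac1M\sum_t\mathbb E\langle G_t^0,v\rangle\ge\mathbb E\Gamma_\delta(w)-\frac2{\sqrt M}.\tag{4}$$

Since $p_t\in\operatorname{range}Q_t$, integrating over $s_t$ yields

$$\mathbb E\langle G_t^0,p_t\rangle=\mathbb E\langle\nabla F(y_t),p_t\rangle\ge\mathbb E[F(w+p_t)-F(w)]-4r.\tag{5}$$

Here we used that each endpoint of the segment is perturbed by at most $2r$.

Expanding $\|p_{t+1}+Dv\|^2\le\|p_t-rG_t+Dv\|^2$ and summing gives

$$\frac1M\sum_t\mathbb E\langle G_t,p_t+Dv\rangle\le\frac{D^2}{2rM}+\frac{5r}2=\frac{3D}{\sqrt M}.$$

Replacing $G_t$ by $G_t^0$ costs at most $4D/\sqrt M$. Combining this with (4) and (5) proves the lemma. ∎

### A.2 Proof of Theorem 4.2

Let $G_t^0$ be the estimator with exact differences, and put $\psi(x)=F(m_t+rQ_tx)$. For $u$ uniform on the sphere and $x$ uniform in the ball, the divergence theorem gives $M\,\mathbb E[\psi(u)u]=\mathbb E\nabla\psi(x)$. Hence $\mathbb E_tG_t^0=\mathbb E_t[P_t\nabla F(y_t)]$.

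The function $(\psi(u)-\psi(-u))/2$ is odd and $r$-Lipschitz. The spherical Poincaré inequality bounds its second moment by $r^2/(M-1)$. The $u_j$ are independent, so

$$\mathbb E\|G_t^0\|^2\le1+M/(M-1)\le3.$$

Let $U$ have columns $u_j$, so that $\|U\|^2\le M$. We can obtain $U$ by normalizing the columns of a standard Gaussian matrix $Z$. Then $\mathbb E[Z\mid U]=\mu U$, where $\mu$ is the mean length of a column. The standard bounds $\mu^2\ge M-1$ and $\mathbb E\|Z\|^2\le4M+1$, with Jensen's inequality, give $\mathbb E\|U\|^2\le5$.

If $\beta\in\mathbb R^M$ lists the errors in the $\Delta_j$, then $\|e_t\|\le\|U\|\|\beta\|/(2r)$. Thus

$$\mathbb E\|e_t\|\le\frac{\sqrt5}{2\sqrt M},\qquad \mathbb E\|e_t\|^2\le\frac14,\qquad \mathbb E\|G_t\|^2\le\big(\sqrt3+\tfrac12\big)^2<5.$$

Summing Lemma 4.1 over epochs gives $\mathbb E\Gamma_\delta\le1/(DT)+\epsilon/2\le\epsilon$.

Finally, substituting an $\eta_0$-accurate table into the outer layers gives $F$ within $\eta_0$. The algorithm uses $TM$ Jacobians and $2TM^2$ tables. ∎

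### A.3 Proof of Theorem 4.3

Fix an $M^{-1/2}$-net $\mathcal N$ of the unit ball of $\mathbb R^M$, with $|\mathcal N|\le(3\sqrt M)^M$. A *trial* is an epoch in which $G_t$ equals $Q_t$ times a uniform element of $\mathcal N$.

With probability $|\mathcal N|^{-M}$, independently of the other random draws, every guess is the net point nearest to $Q_t^\top\nabla F(y_t)$. Conditional on this event, Lemma 4.1 applies. If $\Gamma_\delta(w)>\epsilon$, the conditional expected decrease is at least $D\epsilon/2$. The decrease never exceeds $D$, so it is at least $D\epsilon/4=\delta\epsilon/8$ with conditional probability at least $\epsilon/4$.

Accept a trial if its reported decrease is at least $\delta\epsilon/8-2\eta$. Each acceptance lowers $F$ by at least $\delta\epsilon/16$, so there are at most $16/(\delta\epsilon)$ acceptances. Return the current point after

$$\big\lceil4\epsilon^{-1}|\mathcal N|^M\log(60/(\delta\epsilon))\big\rceil$$

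consecutive rejections. A union bound proves the first claim.

For the second claim, take $f=\max$ and $g(w)=2\epsilon(w-b,b-w)$ on $\mathbb R$, with $b=\pm2\delta$. In both cases the oracle reports the values for $b=0$, with error $4\sqrt2\,\delta\epsilon<6\delta\epsilon$. The instances are indistinguishable, and their stationary sets $[b-\delta,b+\delta]$ are disjoint. ∎

## B Proof of Theorem 4.4

We first build estimators for a fixed query sequence of total path length at most 3. An *$l$-tracker* with constants $(A,B)$ processes the sequence online. It has mean squared error at most $A4^{-l}$ at each point and makes at most $B4^l$ calls in total. Its output changes only at points where it makes a call.

**Blocks.** At the first point, average $4^l$ samples and make that point the reference $z$. At a later point $y$, keep the estimate if $\|y-z\|<2^{-l}$. Otherwise, add the average of $\lceil4^l\|y-z\|\rceil$ fresh differences $h_c(y)-h_c(z)$, and set $z=y$.

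An update adds variance at most $4^{-l}\|y-z\|$, and the bias is at most $2^{-l}$. This is an $l$-tracker with $A=5$ and $B=O(1)$.

**Higher nodes.** Suppose each child has trackers $\mathcal T_c^{(j)}$ for $\Phi_c$, for $j\le L$, with constants $(A,B)$. For $j=0,\dots,l$, draw $4^{l-j}$ children with independent trackers and average

$$f_c(\mathcal T_c^{(j)})-f_c(\mathcal T_c^{(j-1)}),$$

omitting the second term when $j=0$. Sum these averages. Re-evaluate $f_c$ only when its input changes.

The means telescope, so the squared bias is at most $A4^{-l}$. Each average has variance at most $9A4^{-l}$. For $j=0$ this uses the variance assumption. Both constants therefore grow by a factor $O(L+1)$ per level.

Consequently, there is a tracker for $F$ with mean squared error at most $\eta_0^2/100$ and cost $\tilde O(\eta_0^{-2})$.

**Adaptive queries.** We use the following consequence of the main theorem of Feldman and Steinke [17].

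> Given $O(\sqrt J\log^2(2JS/\beta))$ independent samples from a distribution, one can answer $J$ adaptively chosen statistics, each taking values in a specified set of $S$ reals. The procedure uses only their values on the samples. With probability at least $1-\beta$, every answer lies between the lower and upper quartiles of its statistic on a fresh sample.

Divide the difference queries into phases of $J=\lfloor1/(2\delta)\rfloor$ pairs. Consecutive points are at most $3\delta$ apart, so each phase has path length at most 3.

Take one sample to be the entire random seed of a tracker, including its oracle draws. The statistic is that tracker's estimate of the current difference, clipped to $[-1,1]$ and rounded to a grid in that interval with spacing at most $\eta_0/2$. On a fresh seed, Chebyshev's inequality bounds the probability of an error above $\eta_0$ by $0.16$. Both quartiles are therefore within $\eta_0$ of the true difference.

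Taking $\beta=\eta_0^2/2$ gives mean squared error at most $\eta_0^2+4\beta\le4\eta_0^2$, so Theorem 4.2 applies. There are $O(\epsilon^{-5})$ phases, each costing $\tilde O(\delta^{-1/2}\eta_0^{-2})$. ∎

## C Proofs of Theorem 4.5 and Corollary 4.6

We construct an instance for Goldstein radius one and rescale it at the end. Let $\Lambda$ be a sufficiently large even integer and $0<\alpha\le1$. Set

$$\theta=\Lambda^4,\qquad R=\Lambda^8,\qquad \gamma=\alpha\Lambda^{-16},\qquad k=\lceil8\Lambda/\gamma^2\rceil,\qquad \eta_*=\alpha^3.$$

All implicit constants are absolute.

### C.1 The objective

**The tree.** Take a complete binary tree with $N=2^{\Lambda/2}-1$ nodes, numbered in preorder. Let $\mathcal A(\nu)$ be the non-root nodes on the path to $\nu$, including $\nu$. Let $\mathcal S(\nu)$ be the right siblings of those nodes. The *frontier* $\mathcal F(a)$ consists of $\mathcal S(a)$ and the children of $a$. Each of these sets has at most $\Lambda$ elements. For $a<N$, checking leaves and internal nodes separately gives

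$$\mathcal F(a)=\{a+1\}\cup\mathcal S(a+1).\tag{6}$$

**Hidden data.** Write $w=(x,y)\in\mathbb R^{d'}\times\mathbb R^{d'}$. Choose the following independently and uniformly:

- orthonormal vectors $e_1,\dots,e_N\in\mathbb R^{d'}$;
- matrices $U_1,\dots,U_N\in\mathbb R^{d'\times k}$ whose columns are jointly orthonormal;
- unit vectors $v,b\in\mathbb R^k$.

Put

$$t_\nu=\langle e_\nu,x\rangle,\qquad y_\nu=U_\nu^\top y,\qquad z_\nu=\langle v,y_\nu\rangle,\qquad q_\nu=\|y_\nu-z_\nu v\|.$$

**A flattened norm.** For a subspace $V$, define

$$\varrho_V(y)=\min\big\{\|y\|,\ \sqrt{1+\gamma^2}\,\|P_{V^\perp}y\|\big\}.$$

It is 2-Lipschitz. Along $V$ it is $\gamma$-Lipschitz, because the first branch is active only when $\|P_Vy\|\le\gamma\|P_{V^\perp}y\|$. Write $\varrho_\nu=\varrho_{\mathbb Rv}(y_\nu)$ and $\varrho_0=\varrho_{V_0}(y)$, where $V_0=\operatorname{span}\{U_\nu v\}_\nu$.

**Weights.** For non-root nodes, define

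$$\chi_\nu=\frac{(\varrho_\nu-\alpha)_+-(\varrho_\nu-2\alpha)_+}{\alpha},\qquad W_\nu=\Big(\min_{\mu\in\mathcal A(\nu)}\chi_\mu-\max_{\mu\in\mathcal S(\nu)}\chi_\mu\Big)_+,$$

where an empty maximum is zero.

To interpret $W_\nu$, draw $\lambda$ uniformly from $[0,1)$ and walk down from the root. Enter the right child if its $\chi$ exceeds $\lambda$. Failing that, enter the left child if its $\chi$ exceeds $\lambda$. Otherwise stop. Then $W_\nu$ is the probability of visiting $\nu$. If $\chi=1$ on $\mathcal A(a+1)$, the walk reaches $a+1$ or enters $\mathcal S(a+1)$. By (6),

$$\sum_\nu W_\nu\le\Lambda,\qquad\text{and}\qquad \chi=1\text{ on }\mathcal A(a+1)\ \Longrightarrow\ \max_{\nu\in\mathcal F(a)}W_\nu\ge\frac1\Lambda.\tag{7}$$

**The terms.** Fix a smooth non-decreasing function $\omega$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Set $\omega_1=1$, and $\omega_a=\omega(t_a/\theta)$ for $a>1$. Let

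$$\pi(y)=\frac{\alpha y}{\sqrt{\alpha^2+\|y\|^2}},\qquad \sigma(z)=(z-\alpha)_+-(-z-\alpha)_+.$$

With $\operatorname{pa}(\nu)$ the parent of $\nu$, define

$$\begin{aligned}
A_\nu&=\alpha\Big(\min\big\{t_\nu+\theta,\ 5\theta\omega_{\operatorname{pa}(\nu)}^2,\ 5\theta\Lambda W_\nu\big\}\Big)_+,& A&=\sum_{\nu>1}A_\nu,\\
h&=\alpha\sum_{a<N}\omega_a\sum_{\nu\in\mathcal A(a+1)}\pi(y_\nu),& S&=\alpha\sum_{a<N}\omega_a\sum_{\nu\in\mathcal A(a+1)}\sigma(z_\nu).
\end{aligned}$$

On $\mathbb B(6R)$, only $O(R^2/\theta^2)=O(\Lambda^8)$ nodes have $t_a\ge\theta/4$. In particular,

$$\|h\|=O(\alpha^2\Lambda^9).\tag{8}$$

Put $B=S+\langle v,h\rangle$. Section C.3 constructs convex layers whose composition is

$$F=F_0+L(\|w\|-2R)_+ .$$

Here $L=\Lambda^{O(1)}$ is at least 4, the function $F_0$ is globally $L/2$-Lipschitz, and

$$F_0=\eta_*+\frac{\alpha}{2\Lambda^6}\|x\|^2+\Lambda^{14}(\varrho_0-\alpha)_+-A-B\qquad\text{on }\mathbb B(3R).\tag{9}$$

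Call a point *$j$-good* if $\|w\|>5R$, or if both of the following hold:

- **(G1)** $|t_\nu|<\theta/4$ and $\|y_\nu\|<\alpha/10$ for every $\nu>j$.
- **(G2)** For every $\nu$, either $y_\nu=0$ or $|z_\nu|<\gamma q_\nu$.

Condition (G2) implies that $y=0$ or $\|P_{V_0}y\|<\gamma\|P_{V_0^\perp}y\|$.

### C.2 Good points are not stationary

**Lemma C.1.** *Every $(N-1)$-good point satisfies $\Gamma_1(w)\ge\alpha\Lambda^{-6}$.*

*Proof.* It suffices to find a unit direction along which the derivative of $F$ is at most $-\alpha\Lambda^{-6}$ almost everywhere within distance 2 of $w$. Use the first case that applies.

*Case 1: $\|w\|\ge2R+3$.* Along $-w/\|w\|$, the derivative is at most $-3L/4+L/2\le-1$.

In the remaining cases, (9) holds throughout the neighborhood. The directions in Cases 2–4 decrease the norm there, so the term $L(\|w\|-2R)_+$ can be ignored. In Case 5 it vanishes.

*Case 2: $\|y\|\ge20$.* By (G2), both branches of $\varrho_0$ decrease at rate at least $3/4$ along $(0,-y/\|y\|)$. At most $O(\Lambda^8)$ terms $A_\nu$ are nonzero, and each is $O(\Lambda^5)$-Lipschitz in $y$. The function $B$ is $O(\Lambda^9)$-Lipschitz in $y$. The derivative is thus at most $-\frac34\Lambda^{14}+O(\Lambda^{13})$.

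*Case 3: some $t_\nu\le-3$.* Move along $(e_\nu,0)$. Then $A$ does not decrease and $B$ is constant. The quadratic term has derivative at most $-\alpha\Lambda^{-6}$.

*Case 4: $\|x\|\ge R$.* Now $t_\nu+\theta\ge\theta/2$ throughout the neighborhood. If the first branch of $A_\nu$ is active, then $W_\nu\ge1/(10\Lambda)$. If the second is active, then $\omega_{\operatorname{pa}(\nu)}^2\le\Lambda W_\nu$. The third does not depend on $x$. In all cases,

$$\|\nabla_xA_\nu\|^2=O(\alpha^2\Lambda W_\nu).$$

Each coordinate $t_\mu$ occurs in at most three terms, so (7) gives $\|\nabla_xA\|=O(\alpha\Lambda)$.

Since $\|y\|\le22$ in the neighborhood, $B$ has $O(\Lambda^8)$ nonzero derivatives in the $t_a$, each of size $O(\alpha\Lambda/\theta)$. Thus $\|\nabla_xB\|=O(\alpha\Lambda)$. Along $(-x/\|x\|,0)$, the quadratic term contributes at most $-\alpha\Lambda^2/2$, which dominates.

*Case 5: none of the above.* Starting at the root, repeatedly enter the rightmost child with $t_\nu\ge3\theta$ at $w$. Let $a$ be the last node reached. By (G1), $a<N$. Throughout the neighborhood, $\omega_a=1$, and each $\nu\in\mathcal F(a)$ satisfies

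$$\omega_{\operatorname{pa}(\nu)}=1,\qquad -5\le t_\nu<4\theta.$$

Use the direction

$$\mathbf d=\Big(\sum_{\nu\in\mathcal F(a)}e_\nu,\ \sum_{\nu\in\mathcal A(a+1)}U_\nu v\Big),\qquad\|\mathbf d\|\le\sqrt{2\Lambda}.$$

The function $A$ is non-decreasing in each $t_\nu$. The function $B$ is non-decreasing in each $z_\nu$, because

$$\partial_{z_\nu}\langle v,\pi(y_\nu)\rangle=\frac{\alpha(\alpha^2+q_\nu^2)}{(\alpha^2+\|y_\nu\|^2)^{3/2}}.\tag{10}$$

Only three contributions to the derivative of $F$ can be positive:

- The quadratic term contributes at most $4\alpha/\Lambda$.
- Changes of the factors $\omega_\nu$ in $B$ contribute $O(\alpha\Lambda^2/\theta)$.
- Changes of the flattened norms contribute $O(\gamma\Lambda^{15})$.

Their sum is $O(\alpha/\Lambda)$.

At almost every point of the neighborhood, one of two negative contributions is present. Suppose first that $q_\nu<2\alpha$ for some $\nu\in\mathcal A(a+1)$. Either $|z_\nu|>\alpha$ and $\sigma'(z_\nu)=1$, or (10) is at least $6^{-3/2}>1/15$. So $-B$ contributes at most $-\alpha/15$ through $z_\nu$.

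Otherwise $\chi=1$ on $\mathcal A(a+1)$. By (7), some frontier node has $W_\nu\ge1/\Lambda$. The first branch of its $A_\nu$ is active, and $-A_\nu$ contributes $-\alpha$.

The derivative along $\mathbf d$ is therefore at most $-\alpha/20$. Normalizing finishes the proof. ∎

### C.3 Convex layers

We must express (9) through convex functions without disclosing the hidden data. Work first on $\mathbb B(6R)$.

Call a function *discreet* if, at every $j$-good point of $\mathbb B(5R)$, its germ is determined by the point, by $j$, and by $(e_\nu,U_\nu)_{\nu\le j+1}$. A *split* of $\Xi$ is a convex function $\psi$ such that $\Xi+\psi$ is convex. All functions and splits below have absolute values and Lipschitz constants at most $\Lambda^{O(1)}$, with bounds independent of the hidden data. We use two rules.

**Rule 1.** If $\psi$ splits $\Xi$, then $\Xi+\psi$ splits $-\Xi$. If $\psi_i$ splits $\Xi_i$, then $\sum_i\psi_i$ splits both $\sum_i\Xi_i$ and $\max_i\Xi_i$. This last split is discreet whenever the $\psi_i$ are, even if some $\Xi_i$ is not.

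**Rule 2.** Suppose $\Xi_a$ vanishes for $t_a\le\theta$ and has a split $\psi_a$, with $|\Xi_a|,|\psi_a|\le C_0$. Set

$$\tilde\psi_a=\big(\psi_a+8C_0(t_a/\theta-1/2)\big)_+.$$

Checking $t_a\le\theta$ and $t_a\ge\theta$ separately shows that

$$\Xi_a+\tilde\psi_a=\big(\Xi_a+\psi_a+8C_0(t_a/\theta-1/2)\big)_+.$$

So $\tilde\psi_a$ is a split, and it vanishes for $t_a\le\theta/4$. Only $O(\Lambda^8)$ such splits are nonzero at any point, so their sum obeys $\Lambda^{O(1)}$ bounds. By (G1), discreetness need only be checked for $a\le j$. The root term is added separately.

*Flattened norms.* Write $z=\|P_Vy\|$ and $q=\|P_{V^\perp}y\|$. Define

$$\Psi=\max\{\|y\|,\,2z+q/2\},\qquad \psi=\big(\|y\|-\sqrt{1+\gamma^2}\,q\big)_++3\Psi.$$

As functions of $(z,q)\in\mathbb R_+^2$, both are convex and non-decreasing in $z$. They are also non-decreasing in $q$: we have $\partial_q\Psi\ge1/2$, while the first term of $\psi$ has $q$-derivative at least $-3/2$. Hence both are convex in $y$, as is $\varrho_V+\psi=\|y\|+3\Psi$.

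Moreover, $3\|y\|\le\psi\le9\|y\|$, and $\psi=3\|y\|$ when $z<\gamma q$. For $s\in\{\alpha,2\alpha\}$,

$$(\varrho_V-s)_++\max\{\psi,\alpha\}=\max\{\varrho_V+\psi-s,\ \psi,\ \alpha\}.$$

Thus $\max\{\psi,\alpha\}$ splits $(\varrho_V-s)_+$. Both are constant for $\|y\|<\alpha/10$, and depend only on $\|y\|$ when $z<\gamma q$. By (G1), (G2) and Rule 1, the functions $(\varrho_0-\alpha)_+$, $\alpha\chi_\nu$ and $\alpha W_\nu$ are discreet and have discreet splits.

*The function $A$.* Consider a child $\nu$ of a node $a\le j$. The function

$$m_\nu=5\alpha\theta\min\{\omega_a^2,\Lambda W_\nu\}$$

and a split of it are discreet, since a multiple of $t_a^2$ splits $\omega_a^2$. The affine function $-\alpha(t_\nu+\theta)$ has split zero.

The maximum of this affine function and $-m_\nu$ is discreet. This is clear for $\nu\le j$. For $\nu>j$, condition (G1) gives $m_\nu=0<t_\nu+\theta$ near the point, so the maximum is zero. Rule 1 now handles $A_\nu$. Grouping terms by parent and applying Rule 2 handles $A$.

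*The function $S$.* At good points of $\mathbb B(5R)$, we have $|z_\nu|\le5\gamma R<\alpha$. So $\sigma(z_\nu)$ and its split $(-z_\nu-\alpha)_+$ vanish nearby. Also, $\omega_a$ is a difference of convex functions of $t_a$.

After adding constants, products can be expanded using $2\phi\phi'=(\phi+\phi')^2-\phi^2-\phi'^2$ for non-negative convex $\phi,\phi'$. This gives a split of $\omega_a\sigma(z_\nu)$ that depends only on $t_a$ near good points. Rule 2 handles $S$.

*The map $h$.* The second derivative of $\pi$ has norm $O(\alpha/(\alpha^2+\|y\|^2))$. The 2-Lipschitz convex function

$$\Omega(y)=\int_0^{\|y\|}\arctan(s/\alpha)\,ds$$

has Hessian at least $\alpha I/(\alpha^2+\|y\|^2)$. So a constant multiple of $t_a^2+\|y_\nu\|^2+\Omega(y_\nu)$ splits $\omega_a\langle e,\pi(y_\nu)\rangle$ for all unit vectors $e$ simultaneously.

For $a\le j$, only nodes $\nu\le j+1$ occur. Thus $h$ is discreet, and Rule 2 gives one discreet $\psi_h$ that splits every $\langle e,h\rangle$. Both $h$ and $\psi_h$ have size and Lipschitz constant at most $\alpha\Lambda^{O(1)}$.

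At good points, $|\langle v,h\rangle|=O(\gamma\alpha^2\Lambda^9)<\eta_*/2$. Hence $(\langle v,h\rangle-\eta_*/2)_+$ vanishes nearby and has split $\psi_h$. We conclude that

$$\Xi=\frac{\alpha}{2\Lambda^6}\|x\|^2+\Lambda^{14}(\varrho_0-\alpha)_+-A-S-(\langle v,h\rangle-\eta_*/2)_+$$

is discreet and has a discreet split $\psi_\Xi$.

**Global extension.** For a convex $\phi$ with $|\phi|\le C_0$ on $\mathbb B(6R)$, define

$$\bar\phi=\max\{\phi,\ 2C_0(\|w\|/R-4)\}$$

on that ball, and use the second branch outside it. This function is convex and Lipschitz. It equals $\phi$ on $\mathbb B(3R)$, and is independent of the hidden data for $\|w\|\ge5R$.

The inner map has five groups of convex coordinates:

$$\begin{gathered}
g^1=\overline{\Xi+\psi_\Xi}+L(\|w\|-2R)_+,\qquad g^2=\overline{\psi_\Xi},\\
g^3=\big(\overline{h_i+\psi_h}\big)_{i\le k},\qquad g^4=\overline{\psi_h}\,\mathbf 1_k,\qquad g^5=\eta_*b.
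\end{gathered}$$

For $g^3$ and $g^4$, take $C_0=\alpha\Lambda^{O(1)}$. Since $k\alpha^2=\Lambda^{O(1)}$, we have $\|\nabla g\|_F\le\Lambda^{O(1)}$.

The outer function is the convex, 4-Lipschitz function

$$f(u)=u^1-u^2+\max\Big\{\frac{\eta_*}2,\ \ 2\gamma\|(u^3-u^4,u^5)\|,\ \ \langle b,u^5\rangle-\langle v,u^3-u^4\rangle\Big\}.\tag{11}$$

At $u=g(w)$ with $w\in\mathbb B(3R)$, the middle branch is below $\eta_*/2$ by (8). The maximum then equals

$$\eta_*-\langle v,h\rangle+(\langle v,h\rangle-\eta_*/2)_+,$$

which proves (9). The function $F_0$ does not depend on $L$, so $L$ can be chosen as required. Since $F$ increases radially outside $\mathbb B(2R)$, we also have $F(0)-\inf F\le\Lambda^{O(1)}$.

### C.4 Proof of Theorem 4.5

The oracle reports $g^5$ as zero and is otherwise exact. Its error is the fixed vector $-\eta_*b$.

Call an outer query *good* if

$$|\langle b,u^5\rangle|\le\gamma\|u^5\|\qquad\text{and}\qquad|\langle v,u^3-u^4\rangle|\le\gamma\|u^3-u^4\|.$$

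The last branch of (11) is strictly inactive at such a query. Its answer therefore does not depend on the hidden data.

Consider an algorithm making $N-2$ queries, and treat its output as query $N-1$. If query $j$ is a $j$-good inner query or a good outer query, Section C.3 shows that its answer is a function of the query and $(e_\nu,U_\nu)_{\nu\le j+1}$. Extend this answer rule arbitrarily to other queries, and run the algorithm against it. The simulated and real runs agree until the first bad query.

In the simulation, query $j$ depends only on the algorithm's randomness and $(e_\nu,U_\nu)_{\nu\le j}$. Conditionally, each remaining column is uniform on a sphere whose dimension tends to infinity with $d'$. Condition (G1) concerns only points of $\mathbb B(5R)$. So its total failure probability tends to zero as $d'\to\infty$.

The simulated queries and the $U_\nu$ are independent of $v$ and $b$. For a fixed unit vector $e$, the spherical cap bound gives

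$$\Pr\big(|\langle v,e\rangle|\ge\gamma/\sqrt2\big)\le2e^{-k\gamma^2/4}\le2e^{-2\Lambda}.$$

Thus (G2), or goodness of an outer query, fails somewhere with probability at most $2N^2e^{-2\Lambda}$. For large $d'$, all queries are good with probability at least $9/10$. Lemma C.1 then applies to the output.

It remains to rescale. For a sufficiently large absolute constant $c_1$, the functions

$$\tilde g(w)=\delta\Lambda^{-c_1}g(w/\delta),\qquad\tilde f(u)=\delta\Lambda^{-2c_1}f(\Lambda^{c_1}u/\delta)$$

satisfy Assumption 3.1 and remain convex. The oracle error is at most $\delta\alpha^3$. A good output has $\Gamma_\delta\ge\alpha\Lambda^{-2c_1-6}$.

Put $c_2=2c_1+7$ and $\alpha=\epsilon\Lambda^{c_2}$, so that this gap exceeds $\epsilon$. Choose $\Lambda$ to be the largest even integer with $\Lambda^{3c_2}\le\kappa$. Then $\alpha\le\epsilon\kappa^{1/3}\le1$, and the error is at most $\kappa\delta\epsilon^3$. For suitable absolute constants $c$ and $\kappa_0$, we have $N-2\ge\exp(\kappa^c)$. ∎

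### C.5 Proof of Corollary 4.6

Use the rescaled instance with $\delta=\epsilon$ and $\alpha=\epsilon\Lambda^{c_2}$. Choose $\Lambda=\Theta(\log(1/\epsilon))$ so that $N-2\ge\epsilon^{-8}$. For small $\epsilon$, we have $\alpha\le1$.

Put $p=\delta^2\alpha^6$. Define a sample function by multiplying the constant coordinates $\tilde g^5$ by $\xi/p$, where $\xi\sim\operatorname{Bernoulli}(p)$. This sample is unbiased, 1-Lipschitz and coordinatewise convex. Its variance is at most one.

Within $1/(10p)$ calls, all sampled $\xi$ are zero with probability at least $9/10$. On that event, the algorithm sees exactly the oracle of Section C.4. Its success probability is therefore at most $1/5$, while $1/(10p)=\tilde\Omega(\epsilon^{-8})$. ∎
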